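# Quantum Samples Make Mixture Models Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum sample of a distribution $Q$ is the state with amplitudes $\sqrt{Q}$. Such samples make the Hellinger loss of a generative model easy to evaluate. We show that they also allow a learner to match, efficiently, the minimum of this loss over mixture models. For an arbitrary target on $N$ bits, our algorithm runs in time $\mathrm{poly}(N,k,1/\epsilon)$ and returns a classical generative model whose loss exceeds that of the best mixture of $k$ product distributions by at most $\epsilon$. The same holds for mixtures of Markov chains, and for any components whose complex powers are weakly entangled. We then learn every mixture of $k$ Gaussians in $\mathbb R^d$ with an unknown common covariance, in time polynomial in $d$, $k$, $1/\epsilon$ and the bit precision. Neither result assumes separated components or a minimum weight. From classical samples, the Gaussian task is as hard as worst-case lattice problems, even for a quantum computer.

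## I. Introduction

Mixtures are among the oldest generative models: a hidden label is drawn, and the data follow a simple distribution selected by that label. Mixtures of $k$ product distributions or Gaussians can be learned from polynomially many samples. The difficulty is computational.

For product distributions on $N$ bits, the algorithms of Refs. [1, 2] have running times whose exponent is polynomial in $k$. Time polynomial in both $N$ and $k$ is not expected, because a noisy parity of $\log_2N$ hidden bits is a mixture of $N$ products. Gaussian mixtures with a *known* common covariance were recently shown to be learnable in polynomial time [3]. For unknown covariances, the algorithms of Refs. [4, 5] take superpolynomial time. Already for one unknown covariance shared by all components, there is a $d^{\Omega(k)}$ statistical query lower bound [6], and there are reductions from lattice problems [7, 8].

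Quantum data may remove such barriers. They help in learning Boolean formulas and noisy linear equations [9, 10]. In generative learning, a quantum advantage has been proved for distributions designed around a cryptographic assumption [11]. Du, Tu, Wu, Yuan and Tao [12] studied learners with direct quantum access to the target. They observed that swap tests estimate a quantum-kernel loss, which equals the squared Hellinger distance, from a number of copies independent of the dimension. They also asked whether quantum generative learning has an advantage on nontrivial problems. Their learner, however, is defined as an exact minimizer of the loss. Two questions remain. Can an efficient algorithm attain the minimum loss over an expressive model class? Can it do so for a standard class that is intractable from classical data?

Existing tomography does not answer these questions for mixtures. Matrix product states can be learned [13], also agnostically [14], and so can their superpositions with small total coefficient weight [15]. But the quantum sample of a mixture is the square root of a sum, which in general admits no such approximation of polynomial size (SM D). Low-rank sequence models can be learned by conditional queries [16]. That result lets the learner condition on prefixes of its choice, and it assumes that the target lies in the class.

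Here we answer both questions affirmatively. Theorem 1 gives a polynomial-time learner that competes, on every target, with all mixtures of weakly entangled components. The main idea is to express a likelihood-ratio test against an unknown component $P$ through the complex powers $P^{1/2+i\xi}$. The current model then enters the test only through a known phase, which a quantum computer can remove. Theorem 2 treats Gaussian mixtures with unknown covariance. Quantum samples reveal the Fisher information matrix of the mixture, and in the coordinates defined by this matrix every component is weakly entangled.

Sections II and III present the discrete and continuous results. Section IV gives applications and the separation from classical samples, and Sec. V discusses limitations. The Supplementary Material (SM) contains all deferred proofs.

## II. Agnostic learning of discrete mixtures

We identify vectors with functions on $\{0,1\}^N$ and write $\langle u,v\rangle=\sum_x\overline{u(x)}v(x)$. Products and powers of functions are pointwise, with $0^z=0$. The learner receives copies of the state $\phi=\sqrt Q$, and has no access to a circuit that prepares it. We use the pure-state loss of Ref. [12],

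$$
\mathcal L(P,Q)=2-2\langle\sqrt P,\sqrt Q\rangle=\|\sqrt P-\sqrt Q\|^2 .
$$

The total variation distance is at most $\sqrt{\mathcal L}$.

Two parameters describe the models with which we compete. For a vector $p$, let $\|p\|_*$ be the largest trace norm of the matrices $p(x_{\le t},x_{>t})$, $1\le t\le N$. A unit vector with Schmidt rank at most $\ell$ across each of these cuts has $\|p\|_*\le\sqrt\ell$.

**Definition 1 (Width and size).** A distribution $P$ has *width* at most $\chi$ if $\|P^{1/2+i\xi}\|_*\le\chi$ for all $\xi\in[-1,1]$. A finite or continuous mixture $M=\mathbb E_\theta P_\theta$ has *size* at most $k$ if some distribution $D$ satisfies

$$
\mathbb E_\theta\sum_x\frac{P_\theta(x)^2}{D(x)}\le k. \tag{1}
$$

Let $\mathcal M(k,\chi)$ be the class of mixtures of size at most $k$ whose components have width at most $\chi$.

Product distributions have width one. A mixture of $k$ components with any weights $w_j$ has size at most $k$: take $D=M$ and use $w_jP_j\le M$. In general, the logarithm of the least size is Sibson's order-two information between the label and the sample [17].

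**Theorem 1.** *Let $Q$ be any distribution on $\{0,1\}^N$, let $k,\chi\ge1$, and let $\epsilon,\delta\in(0,1)$. There is a quantum algorithm that uses $\mathrm{poly}(N,k,\chi,1/\epsilon,\log(1/\delta))$ time and copies of $\sqrt Q$ and, with probability at least $1-\delta$, outputs a classical description of a distribution $\hat P$ with*

$$
\mathcal L(\hat P,Q)\le\inf_{M\in\mathcal M(k,\chi)}\mathcal L(M,Q)+\epsilon .
$$

*From this description, in polynomial time, a classical computer can sample $\hat P$ and a quantum computer can prepare $\sqrt{\hat P}$, both with exponentially small error. A classical computer can also evaluate $\hat P$ to any inverse-polynomial relative error.*

*Proof of Theorem 1.* We first construct an approximation $s$ to $\phi$ that passes a family of tests. We then show that passing these tests certifies near-optimality. Set

$$
A=Nk(8/\epsilon)^4,\qquad \gamma=A^{-10},\qquad \tilde s=s+2^{-N/2}/A .
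$$

For $s$ with values in $[0,1]$, we have $|\ln\tilde s|\le A$. We use two lemmas, proved in SM A and SM B.

**Lemma 1.** *In time $\mathrm{poly}(A,\chi,\log(1/\delta))$, with probability at least $1-\delta$, one can find $s:\{0,1\}^N\to[0,1]$ with $\|s\|\le2$ such that*

$$
\big|\langle P^{1/2+i\xi}\,\tilde s^{-2i\xi},\,\phi-s\rangle\big|\le\gamma \tag{2}
$$

*for every $P$ of width at most $\chi$ and every $|\xi|\le1$, and*

$$
\langle s,\phi-s\rangle\ge-\gamma. \tag{3}
$$

*If $s\ne0$, the distribution $s^2/\|s\|^2$ can be sampled, prepared and evaluated as in Theorem 1.*

**Lemma 2.** *For $A\ge40$ there is a real function $T(u)=\int_{-2}^2\nu(\omega)e^{i\omega u}\,d\omega$, with $\int_{-2}^2|\nu|\le2A^9$, such that*

$$
\min(e^u,A)-1/A\le T(u)\le e^u+1/A\qquad\text{for all }u\le A .
$$

*The output.* Let $\hat P=s^2/\|s\|^2$, or the uniform distribution if $s=0$, and put $F=\langle\phi,\sqrt{\hat P}\rangle$. Since $\langle\phi,s\rangle=F\|s\|$, Eq. (3) gives

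$$
F^2\ge2\langle\phi,s\rangle-\|s\|^2\ge\langle\phi,s\rangle-\gamma. \tag{4}
$$

*One component.* Let $P$ have width at most $\chi$. On its support put $u=\ln(\sqrt P/\tilde s)$, so that $u\le A$. Then

$$
\sqrt P\,T(u)=\int_{-2}^2\nu(\omega)\,P^{1/2+i\omega/2}\,\tilde s^{-i\omega}\,d\omega ,
$$

where both sides are zero off the support. By Eq. (2), $|\langle\sqrt P\,T(u),\phi-s\rangle|\le2/A$.

Define $g_P=\min(P/\tilde s,\,A\sqrt P)=\sqrt P\min(e^u,A)$. Because $\phi$ and $s$ are nonnegative, Lemma 2 yields

$$
\langle\phi,g_P\rangle
\le\langle\phi,\sqrt P\,T(u)\rangle+\frac1A
\le\langle s,\sqrt P\,T(u)\rangle+\frac3A
\le\langle s,P/\tilde s\rangle+\frac5A
\le1+\frac5A. \tag{5}
$$

*A mixture.* Let $M=\mathbb E_\theta P_\theta\in\mathcal M(k,\chi)$, with $D$ as in Eq. (1). Put

$$
g=\mathbb E_\theta\, g_{P_\theta},\qquad M'(x)=\mathbb E_\theta\, P_\theta(x)\,\mathbf 1[P_\theta(x)\le AD(x)] .
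$$

Markov's inequality gives $\|\sqrt M-\sqrt{M'}\|^2\le\sum_x(M-M')\le k/A$. At a point where $P_\theta\le AD$,

$$
g_{P_\theta}=\frac{P_\theta}{\max(\tilde s,\sqrt{P_\theta}/A)}\ge\frac{P_\theta}{\tilde s+\sqrt{D/A}} .
$$

Averaging over $\theta$ gives $M'\le g\,(\tilde s+\sqrt{D/A})$. We apply Cauchy–Schwarz with weights $\phi(x)$, followed by Eqs. (4) and (5):

$$
\begin{aligned}
\langle\phi,\sqrt{M'}\rangle^2
&\le\langle\phi,g\rangle\,\langle\phi,\tilde s+\sqrt{D/A}\rangle\\
&\le(1+5/A)\,(F^2+\gamma+A^{-1}+A^{-1/2})\le F^2+4A^{-1/2}.
\end{aligned}
$$

Therefore $\langle\phi,\sqrt M\rangle\le F+2A^{-1/4}+\sqrt{k/A}\le F+\epsilon/2$. This is the claimed bound on the loss. ∎

Theorem 1 bounds the excess loss that Ref. [12] calls the generalization error, now for the output of an efficient algorithm. It makes no assumption on $Q$, and the optimal loss appears with coefficient one. The algorithm never identifies a component, which is why separation and weights play no role.

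**Remark.** Lemma 1 uses the boosting proof of weak regularity [18], with tests that depend on the current hypothesis as in multicalibration [19]. Quantum agnostic boosting for linear combinations of states appears in Refs. [15, 20]. Equation (5) is a Hellinger analogue of Lindsay's optimality condition for mixtures [21]. The new step is to enforce that condition through Eq. (2).

## III. Gaussian mixtures with unknown covariance

Let $Q$ be the density of $X=\theta+Z$ in $\mathbb R^d$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $\theta$. Neither $\Sigma$ nor the law of $\theta$ is known. The components are $P_\theta=\mathcal N(\theta,\Sigma)$, and size is defined by Eq. (1) with an integral. We assume, for some $B\ge1$, that

$$
\Sigma\succeq2^{-B}I,\qquad\mathbb E\|X\|^2\le2^B .
$$

A *$b$-bit quantum sample* is the quantum sample of $X$ after each coordinate is rounded to a multiple of $2^{-b}$ and reduced modulo $2^b$ into $[-2^{b-1},2^{b-1})$. It occupies $2bd$ qubits.

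**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $Q$ has size at most $k$, that $\epsilon,\delta\in(0,1)$, and that $b\ge C\log_2(2^Bdk/\epsilon)$. From $b$-bit quantum samples, in time $\mathrm{poly}(d,k,b,1/\epsilon,\log(1/\delta))$, one can find with probability at least $1-\delta$ a density $\hat P$ with $\mathcal L(\hat P,Q)\le\epsilon$. This density can be sampled and evaluated classically as in Theorem 1.*

*Proof sketch.* The full proof is in SM C. In the given coordinates, the width of a component can be exponential in $d$, so we change coordinates. The Fisher information matrix of $Q$,

$$
J=4\int\nabla\sqrt Q\;(\nabla\sqrt Q)^{\mathsf T}\,dx,
$$

can be estimated from overlaps between a quantum sample and its translates. It need not be close to $\Sigma^{-1}$, but it always satisfies

$$
J\preceq\Sigma^{-1},\qquad\det(J\Sigma)\ge k^{-2}.
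$$

After a reversible shear and a rescaling of the axes, each component therefore has a precision matrix $S\succeq I$ with $\det S\le2k^2$. An expansion in product states shows that such a Gaussian has width $O((\det S)^{5/4})$, independently of $d$. Theorem 1 then applies. ∎

Theorem 2 covers all mixtures of $k$ Gaussians with a common covariance, and the required precision is only logarithmic in the condition number. Since size is more flexible than the number of components, it covers further models.

**Corollary 1.** *Under the same numerical bounds, Theorem 2 applies to the following targets, without knowledge of $\Sigma$.*

*(i) Any mixture $\sum_jw_j\mathcal N(\mu_j,\Sigma_j)$ with all $\Sigma_j\succeq\Sigma$, taking $k\ge\sum_j\det\Sigma_j/\det\Sigma$.*

*(ii) The convolution of $\mathcal N(0,\Sigma)$ with any distribution supported on $n$ balls of radius $r$ in the norm $\|\Sigma^{-1/2}\cdot\|$, taking $k\ge ne^{r^2}$.*

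*Proof of Corollary 1.* If mixtures of sizes $k_j$ are mixed with weights $w_j$, the result has size at most $\sum_jk_j$, as the choice $D=\sum_jw_jD_j$ shows.

For (i), write $\mathcal N(\mu_j,\Sigma_j)$ as a mixture of the $\mathcal N(\theta,\Sigma)$ with $\theta\sim\mathcal N(\mu_j,\Sigma_j-\Sigma)$, and take $D_j=\mathcal N(\mu_j,\Sigma_j)$. In coordinates where $\Sigma=I$ and $\Sigma_j=\mathrm{diag}(v_i)$, the Gaussian integral in Eq. (1) equals $\prod_iv_i$.

For (ii), use $\int P_\theta^2/P_c=\exp\|\Sigma^{-1/2}(\theta-c)\|^2$, where $c$ is the center of a ball containing $\theta$. ∎

## IV. Applications

### A. Products, Markov chains and graphical models

**Corollary 2.** *The guarantee of Theorem 1 holds in polynomial time against mixtures of $k$ components of any of the following kinds:*

*(i) product distributions or time-inhomogeneous Markov chains over an alphabet of polynomial size;*

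*(ii) probabilistic automata with polynomially many states, whose next state is determined by the current state and the emitted bit;*

*(iii) binary Gibbs distributions on a known graph of bounded treewidth, at any temperature.*

*Proof of Corollary 2.* Suppose that, across each cut, the support of $P$ is covered by $\ell$ disjoint rectangles on each of which $P$ factorizes. Then every complex power of $P$ has Schmidt rank at most $\ell$, so the width is at most $\sqrt\ell$.

For (i), fix the symbol containing the last bit before the cut. For (ii), fix the state reached at the cut. For (iii), order the vertices by listing a balanced separator first and recursing on the remaining pieces. Only $O(\log N)$ vertices before any cut have a neighbor after it, and we fix their values. ∎

### B. Separation from classical samples

We use the hardness of the homogeneous continuous learning with errors problem, due to Bruna, Regev, Song and Tang [7]. For a unit vector $w\in\mathbb R^d$, consider the densities

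$$
G(x)=e^{-\pi\|x\|^2},\qquad
Q_w(x)\propto G(x)\sum_{j\in\mathbb Z}e^{-\pi d^2(j-2\sqrt d\,w\cdot x)^2}.
$$

They prove that distinguishing samples of $Q_w$, for uniformly random $w$, from samples of $G$ in polynomial time with constant advantage gives a polynomial-time quantum algorithm for GapSVP with a polynomial approximation factor. GapSVP is the worst-case problem of approximating the length of a shortest lattice vector. The argument below is their reduction to density estimation.

**Corollary 3.** *Assume that GapSVP has no polynomial-time quantum algorithm for any polynomial approximation factor. Consider mixtures of $2d+1$ Gaussians with a common covariance and $B=O(\log d)$. An efficiently evaluable density with loss at most $1/16$ can be learned in polynomial time from quantum samples. No polynomial-time classical or quantum algorithm does so from classical samples.*

*Proof of Corollary 3.* The first claim is Theorem 2. Completing the square shows that $Q_w$ is a mixture with a common covariance and weights proportional to $\exp(-\pi j^2/(4d+d^{-2}))$. Removing the terms with $|j|>d$ changes it by $e^{-\Omega(d)}$ in total variation and leaves a member of the class. The class also contains $G$.

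The event that $2\sqrt d\,w\cdot x$ lies within $d^{-1/2}$ of an integer has probability $1-o(1)$ under $Q_w$ and $o(1)$ under $G$. Run a hypothetical learner and estimate

$$
\mathbb E_{x\sim G}\min(1,\hat P(x)/G(x))=1-\mathrm{TV}(\hat P,G).
$$

This is at least $3/4$ if the samples come from $G$, and at most $1/4+o(1)$ if they come from $Q_w$. We obtain a distinguisher, contradicting the assumption. ∎

## V. Discussions

Direct quantum access makes standard mixture models tractable. The advantage is confined to training, since the learned model runs on a classical computer. It comes from the coherence of the data. Under the assumption of Corollary 3, quantum samples cannot in general be produced efficiently from classical ones.

The results have limits. The output is not itself a $k$-component mixture, the polynomial exponents are large, and the algorithms need a fault-tolerant device. Theorem 2 assumes that the target lies in the class. For components with unrelated covariances, Corollary 1 can give an exponential bound, and polynomial-time learning from quantum samples remains open. The proof of Theorem 1 uses width only to detect overlaps with the states $P^{1/2+i\xi}$. This suggests attacking the open case through weak agnostic tomography of Gaussian states.

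---

# Supplementary Material

## SM A. Proof of Lemma 1

The proof uses two subroutines. The first is the sequential truncation algorithm of Refs. [13, 14]. We prove the form of its guarantee that we need.

**Lemma 3.** *Given copies of an $N$-qubit state $\rho$ and $\eta\in(0,1)$, one can find in time $\mathrm{poly}(N,1/\eta,\log(1/\delta))$ at most $m=3N^2/\eta^2$ orthonormal matrix product states of bond dimension at most $m$. With probability at least $1-\delta$, the projector $\Pi$ onto their span satisfies*

$$
|\langle p,(I-\Pi)v\rangle|\le\eta\|p\|_*
$$

*for all vectors $p$ and all $v$ with $vv^\dagger\preceq\rho$.*

*Proof.* Let $\tau=1/m$ and $V_0=1$. We construct isometries $V_t$ from $\mathbb C^{m_t}$ into the first $t$ qubits. Given $V_{t-1}$, put $W_t=V_{t-1}\otimes I_2$ and $\sigma_t=W_t^\dagger\rho_{\le t}W_t$, where $\rho_{\le t}$ is the reduced state.

Estimate $\sigma_t$ by a Hermitian matrix to operator-norm error $\tau$. Let the columns of $E_t$ be the orthonormal eigenvectors of the estimate with eigenvalue above $2\tau$, and set $V_t=W_tE_t$. Each retained vector has expectation at least $\tau$ in $\sigma_t$. Since $\operatorname{Tr}\sigma_t\le1$, we have $m_t\le m$.

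To make the estimate, apply $E_1^\dagger,\dots,E_{t-1}^\dagger$ in sequence to a copy of $\rho$. Each is a heralded operation on one data qubit and a register of dimension at most $m$. The branch in which all succeed leaves the unnormalized state $\sigma_t$ on the register and qubit $t$. Its entries can thus be estimated to the required additive error from $\mathrm{poly}(m,\log(N/\delta))$ copies.

The projector $\Delta_t=W_tW_t^\dagger-V_tV_t^\dagger$ satisfies $\|\Delta_t\rho_{\le t}\Delta_t\|\le3\tau$. With $\Pi=V_NV_N^\dagger$, telescoping gives $I-\Pi=\sum_t\Delta_t\otimes I$. Let $v_t$ and $p_t$ be the matrices of $v$ and $p$ across cut $t$. Then $v_tv_t^\dagger\preceq\rho_{\le t}$, so the operator norm of $\Delta_tv_t$ is at most $\sqrt{3\tau}=\eta/N$. Hence

$$
|\langle p,(I-\Pi)v\rangle|\le\sum_t|\operatorname{Tr}(p_t^\dagger\Delta_tv_t)|\le\eta\|p\|_* .
$$

The columns of $V_N$ are the required states. ∎

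Call $w\ge0$ *explicit* if we have a polynomial-size classical circuit for $w$, together with polynomially many unit matrix product states $f_1,\dots,f_n$ of polynomial bond dimension such that $w\le\sum_j|f_j|$. The second subroutine is a form of quantum rejection sampling [22].

**Lemma 4.** *For explicit $w$ and $w'$, one can estimate $\langle w,\phi\rangle$, and classically estimate $\langle w,w'\rangle$, to inverse-polynomial error in polynomial time. If $\|w\|$ is at least inverse polynomial, one can also prepare $w/\|w\|$ and classically sample $w^2/\|w\|^2$ in polynomial time, with exponentially small error.*

*Proof.* Matrix product states can be efficiently evaluated, sampled and prepared. Put $E=(n^{-1}\sum_j|f_j|^2)^{1/2}$, so that $w\le nE$.

Prepare $n^{-1/2}\sum_j|j\rangle|f_j\rangle$. Conditioned on $x$, the first register holds a computable vector in $\mathbb C^n$. Rotating it to $|0\rangle$ leaves the state $E$. Next rotate a flag qubit to have success amplitude $w(x)/(nE(x))$. The success branch is $w/n$, and repetition prepares $w/\|w\|$.

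Running this circuit backwards on $\phi$, with the flag set to success, gives the all-zero outcome with probability $\langle w,\phi\rangle^2/n^2$. Since $\langle w,\phi\rangle\ge0$, this determines the overlap.

Classically, draw $x\sim E^2$ and accept with probability $w^2/(nE)^2$. Finally, after merging the lists for $w$ and $w'$, the overlap $\langle w,w'\rangle$ is the mean under $E^2$ of $ww'/E^2\in[0,n^2]$. ∎

We can now prove Lemma 1.

*Proof of Lemma 1.* Put

$$
\eta=\gamma/(16\chi),\qquad m=3N^2/\eta^2,\qquad a=\gamma/(24\sqrt m).
$$

Fix a grid in $[-1,1]$ that has a point within $\gamma/(8A)$ of every $\xi\in[-1,1]$. Start from $s=0$, write $r=\phi-s$, and repeat the following round.

1. For each grid point $\xi$, let $U_\xi$ be the diagonal unitary with entries $\tilde s(x)^{2i\xi}$. Apply Lemma 3 to $U_\xi\rho U_\xi^\dagger$, where $\rho$ is the equal mixture of the states $\phi$ and $s/\|s\|$. If $s=0$, take $\rho=\phi\phi^\dagger$.
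2. For each returned state $f$, form four *tests*: the positive and negative parts of the real and imaginary parts of $U_\xi^\dagger f$. Estimate $\langle w,r\rangle$ to error $a$ for every test $w$, and also for $w=s/2$.
3. Look for a test whose estimate exceeds $2a$ in absolute value, or for an estimate below $-2a$ at $w=s/2$. If there is none, stop. Otherwise replace $s$ by $s\pm aw$, using the sign of that estimate, and clip its values to $[0,1]$.

*Termination.* Inductively $\|r\|\le1$, so $\|s\|\le2$ and every $w$ has norm at most one. In an update, $\pm\langle w,r\rangle\ge a$, and hence

$$
\|r\mp aw\|^2\le\|r\|^2-a^2 .
$$

Clipping cannot increase $\|r\|$, because $\phi$ takes values in $[0,1]$.

We define the new $s$ to be the exact output of a circuit that approximates this update from below, within $[0,1]$, from the old value $s(x)$. A pointwise error of $2^{-N}a^2/8$ increases $\|r\|^2$ by at most $a^2/2$. All later phases refer to this exact output, so rounding errors do not compound. There are at most $2/a^2$ updates.

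*Implementation.* Each update adds polynomially many gates to the circuit for $s$. Each test is bounded pointwise by its $|f|$, and an update using $s/2$ only decreases $s$. Thus $s$ and all tests are explicit. After the first update, $\|r\|^2\le1-a^2/2$, which gives $\|s\|\ge a^2/4$. Lemma 4 therefore implements steps 1 and 2. It also provides sampling, preparation and normalization of the output. We implement all gates to exponentially small error, and use a union bound over the polynomially many calls.

*Correctness.* When the algorithm stops, $\langle s,r\rangle\ge-6a\ge-\gamma$, which is Eq. (3).

Every test has $|\langle w,r\rangle|\le3a$. For a grid point $\xi'$ and its projector $\Pi$, it follows that $\|\Pi U_{\xi'}r\|\le12a\sqrt m=\gamma/2$. Cauchy–Schwarz gives $rr^\dagger\preceq2(1+\|s\|^2)\rho\preceq16\rho$, so Lemma 3 applies to $v=U_{\xi'}r/4$.

Take any $|\xi|\le1$, its nearest grid point $\xi'$, and the unit vector $p=P^{1/2+i\xi}$. Since $\|U_\xi-U_{\xi'}\|\le2A|\xi-\xi'|\le\gamma/4$,

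$$
|\langle p,U_\xi r\rangle|\le\gamma/4+\gamma/2+4\eta\chi=\gamma .
$$

This is Eq. (2). ∎

## SM B. Proof of Lemma 2

*Proof of Lemma 2.* Put $\sigma^2=5\ln A$ and $Y=e^{\sigma g-\sigma^2/2}$, where $g$ is standard normal. Then $\mathbb EY=1$ and $\mathbb EY^2=A^5$. Define

$$
f(u)=\min(e^u,A^8)\,\mathbf 1[u\le2A],\qquad T_0(u)=\mathbb E f(u+\ln Y).
$$

Clearly $T_0(u)\le e^u$. For $u\le A$ and $v=\min(e^u,A)$, we have

$$
f(u+\ln Y)\ge\min(vY,A^8)-A^8\,\mathbf 1[Y>e^A].
$$

Use $\min(y,H)\ge y-y^2/(4H)$ and Markov's inequality. For $A\ge40$ they give

$$
T_0(u)\ge v-\frac{A^2A^5}{4A^8}-A^8e^{-A}\ge v-\frac1{2A}.
$$

The function $T_0$ is a Gaussian convolution of $f$, and $\int f\le3A^9$. Fourier inversion gives $T_0(u)=\int_{\mathbb R}\nu(\omega)e^{i\omega u}d\omega$, with

$$
\nu(-\omega)=\overline{\nu(\omega)},\qquad|\nu(\omega)|\le\tfrac12A^9e^{-\sigma^2\omega^2/2}.
$$

The frequencies $|\omega|>2$ have total weight at most $\frac12A^9e^{-2\sigma^2}=1/(2A)$. Removing them gives $T$. The remaining weight is at most $2A^9$. ∎

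## SM C. Proof of Theorem 2

We first bound the Fisher information of the mixture, and then the width of a Gaussian. Write $\psi=\sqrt Q$.

**Lemma 5.** *If $Q$ has size at most $k$, then $J\preceq\Sigma^{-1}\preceq k^2J$ and $\det(J\Sigma)\ge k^{-2}$. Moreover, $q(v)=8-8\int\psi(x)\psi(x+v)\,dx$ satisfies*

$$
|q(v)-v^{\mathsf T}Jv|\le k^4(v^{\mathsf T}Jv)^2. \tag{6}
$$

*Proof.* We have $\nabla\ln Q(X)=-\mathbb E[\Sigma^{-1}Z\mid X]$. Jensen's inequality gives $J\preceq\Sigma^{-1}$.

Let $\mathsf h$ denote differential entropy. By nonnegativity of relative entropy and Eq. (1),

$$
\mathsf h(X)-\mathsf h(Z)=\mathbb E\ln\frac{P_\theta(X)}{Q(X)}\le\mathbb E\ln\frac{P_\theta(X)}{D(X)}\le\ln k .
$$

Stam's inequality [23] states that $e^{2\mathsf h(Y)/d}\operatorname{Tr}J_Y\ge2\pi ed$ for a random vector $Y$ with smooth density, finite variance and Fisher matrix $J_Y$. The matrix $J$ is positive definite, since no directional derivative of $\psi$ vanishes identically. Taking $Y=J^{1/2}X$, for which $J_Y=I$, gives $\mathsf h(X)\ge\frac12\ln\det(2\pi eJ^{-1})$.

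Since $\mathsf h(Z)=\frac12\ln\det(2\pi e\Sigma)$, we obtain $\det(J\Sigma)\ge k^{-2}$. The eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$ are at most one, so each is at least $k^{-2}$.

For Eq. (6), first suppose that $v^{\mathsf T}\Sigma^{-1}v=1$, so that $U=v^{\mathsf T}\Sigma^{-1}Z$ is standard normal. Differentiation gives

$$
\frac{\partial_v^2\psi}{\psi}(X)=\tfrac12\mathbb E[U^2-1\mid X]-\tfrac14\mathbb E[U\mid X]^2 .
$$

Thus $\|\partial_v^2\psi\|\le\sqrt2/2+\sqrt3/4<\sqrt3$. By homogeneity, $\|\partial_v^2\psi\|^2\le3(v^{\mathsf T}\Sigma^{-1}v)^2$ for every $v$.

Now $q(v)=4\|\psi-\psi(\cdot+v)\|^2$ and $v^{\mathsf T}Jv=4\|\partial_v\psi\|^2$. Plancherel's identity and $|2-2\cos t-t^2|\le t^4/12$ bound their difference by $\|\partial_v^2\psi\|^2/3$. Equation (6) follows from $\Sigma^{-1}\preceq k^2J$. ∎

**Lemma 6.** *Let each coordinate $u_i$ range over an arithmetic progression of step $h_i\le1/d$. Encode the coordinates consecutively by their binary indices, most significant bit first. Let $\varphi_S$ be the density of $\mathcal N(0,S^{-1})$, where $S\succeq I$. Suppose that a distribution $P$ equals $c\,(\prod_ih_i)\,\varphi_S(u)$ on a box and zero elsewhere, with $c\le2$. Then $P$ has width $O((\det S)^{5/4})$.*

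*Proof.* Fix $z=1/2+i\xi$ with $|\xi|\le1$. Write $S=I+\sum_j\lambda_je_je_j^{\mathsf T}$ with orthonormal real $e_j$ and $\lambda_j\ge0$. For independent standard normal $g_j$, put

$$
\zeta_j=-\frac{z\lambda_j}{1+z\lambda_j},\qquad\alpha=\sum_j\sqrt{\zeta_j}\,g_je_j\in\mathbb C^d .
$$

The identity $|1+z\lambda|^2-|z\lambda|^2=1+\lambda$ shows that $|\zeta_j|<1$. Gaussian integration in each direction $e_j$ gives

$$
e^{-zu^{\mathsf T}(S-I)u/2}=\prod_j(1+z\lambda_j)^{-1/2}\;\mathbb E\,e^{\alpha^{\mathsf T}u-\alpha^{\mathsf T}\alpha/2}.
$$

Consequently $P^z=c'\prod_j(1+z\lambda_j)^{-1/2}\,\mathbb E\bigotimes_if_i$, where $|c'|\le\sqrt2(\det S)^{1/4}$ and

$$
f_i(u_i)=h_i^{1/2}(2\pi)^{-1/4}\,e^{-zu_i^2/2+\alpha_iu_i-\alpha_i^2/2},
$$

restricted to an interval.

Put $t=u_i-2\operatorname{Re}\alpha_i$. Up to a constant phase and a plane wave $e^{i\omega u_i}$ with real $\omega$, the factor $f_i$ equals

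$$
e^{|\alpha_i|^2/2}\,h_i^{1/2}(2\pi)^{-1/4}e^{-zt^2/2}
$$

on that interval. Comparing the sum of a unimodal function with its integral gives $\|f_i\|^2\le(1+h_i)e^{|\alpha_i|^2}$.

A cut divides the bits of at most one coordinate. Across such a cut, multiplication by a plane wave is a product of local unitaries, and the indicator of an interval has rank at most three. Write

$$
e^{-zt^2/2}=e^{-(1/4+i\xi)t^2/2}\int_0^1\mathbf 1\big[|t|\le\sqrt{8\ln(1/y)}\big]\,dy .
$$

By its Fourier transform, the first factor is a superposition of plane waves of total weight $(4|1/4+i\xi|)^{1/2}\le17^{1/4}$. The trace norm of the divided factor is therefore at most

$$
17^{1/4}\sqrt3\;e^{|\alpha_i|^2/2}\int_0^1\big(2\sqrt{8\ln(1/y)}+1\big)^{1/2}dy=O(e^{|\alpha_i|^2/2}).
$$

Since $\prod_i(1+h_i)\le e$, we obtain $\|\bigotimes_if_i\|_*=O(e^{\|\alpha\|^2/2})$.

Finally, $\mathbb Ee^{\|\alpha\|^2/2}=\prod_j(1-|\zeta_j|)^{-1/2}$, and

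$$
\frac1{|1+z\lambda_j|\,(1-|\zeta_j|)}=\frac{|1+z\lambda_j|+|z|\lambda_j}{1+\lambda_j}\le\frac{1+3\lambda_j}{1+\lambda_j}\le(1+\lambda_j)^2 .
$$

The triangle inequality gives $\|P^z\|_*=O((\det S)^{1/4}\det S)$. ∎

We can now prove Theorem 2.

*Proof of Theorem 2.* Put $\Gamma=2^Bdk/\epsilon$, $h=2^{-b}\le\Gamma^{-C}$ and $R=\Gamma^{C/10}$. Call a quantity *negligible* if it is at most $\Gamma^{-c}$, where $c$ can be made as large as desired by increasing $C$. Exponents written $O(1)$ do not depend on $C$.

*Discretization.* By Markov's inequality, the events $\|\theta\|>R$ and $\|Z\|>R$ have negligible probability. For $\|\theta\|\le R$, the function $\ln P_\theta$ is $\Gamma^{O(1)}R$-Lipschitz on a centered ball of radius $\Gamma^{O(1)}R$. Such a ball lies well inside the range of the registers. Within it,

$$
\text{a displacement of }\Gamma^{O(1)}h\text{ changes }P_\theta\text{ by a negligible relative amount.} \tag{7}
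$$

Spread each probability of the rounded variable uniformly over its grid cell, and call the resulting density $Q_h$. By Eq. (7), $\|Q_h-Q\|_1$ is negligible. Hence so is $\|\sqrt{Q_h}-\psi\|$.

*Estimating $J$.* For $\|v\|\le\Gamma^{O(1)}$, apply a Hadamard test to the cyclic shift by $v$, rounded to the grid. It estimates $q(v)$ with negligible bias. Indeed, $\sqrt{Q_h}$ is negligibly far from $\psi$, the mass that wraps around is negligible, and rounding $v$ changes the translate of $\psi$ by at most $h\sqrt d\,2^{B/2}$.

We maintain a rational matrix $K\succeq J$, starting from $K=2^BI$. Let $\tau=1/(100dk^2)$ and $\kappa=1/(16d)$. Estimate $q(\tau K^{-1/2}u)/\tau^2$ for each standard basis vector $u$ and each sum $u$ of two distinct ones. By Eq. (6), this quantity differs from $u^{\mathsf T}K^{-1/2}JK^{-1/2}u$ by at most $4k^4\tau^2$.

With polynomially many copies, polarization thus gives a symmetric matrix $\hat J$ within $\kappa$ of $K^{-1/2}JK^{-1/2}$ in operator norm, with room for numerical rounding. The update $K'=K^{1/2}(\hat J+\kappa I)K^{1/2}$ satisfies

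$$
J\preceq K'\preceq J+2\kappa K .
$$

Since $J\succeq k^{-2}2^{-B}I$, all shifts have length at most $\Gamma^{O(1)}$. For the same reason, $O(\log\Gamma)$ updates suffice to reach $K\preceq(1+\frac1{2d})J$. Then $H=K/(1+\frac1{2d})$ satisfies, by Lemma 5,

$$
H\preceq\Sigma^{-1},\qquad\det(H\Sigma)\ge\frac1{2k^2}. \tag{8}
$$

*Changing coordinates.* Factor $H=L^{\mathsf T}\Lambda^2L$, where $L$ is rational and lower triangular with unit diagonal, and $\Lambda$ is positive diagonal. The diagonal entries of $\Lambda^2$ lie between the extreme eigenvalues of $H$. Hence $L$, $\Lambda$ and their inverses have norm at most $\Gamma^{O(1)}$. Apply to each quantum sample the map

$$
y_i=x_i+\operatorname{round}\Big(\sum_{j<i}L_{ij}x_j\Big)\pmod{2^b},
$$

with rounding to multiples of $h$. This is a permutation of the grid, efficiently computable in both directions. It produces quantum samples of the transformed variable $Y$.

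*A nearby mixture of small width.* Let $\mathcal B$ be the set of grid points $y$ with $\|y\|_\infty\le3\|L\|R$. Each $y\in\mathcal B$ is the image, without modular reduction, of a grid point within $\Gamma^{O(1)}h$ of $L^{-1}y$. The cells of these points cover the centered ball of radius $2R$. For $\|\theta\|\le R$, define the distribution

$$
P^\#_\theta(y)=c_\theta\,h^dP_\theta(L^{-1}y)\,\mathbf 1[y\in\mathcal B].
$$

By Eq. (7), the normalizer $c_\theta$ is negligibly close to one, and

$$
P_\theta^\#(y)\le(1+\beta)\Pr[Y=y\mid\theta] \tag{9}
$$

for a negligible $\beta$.

Let $M^\#$ be the mixture of the $P^\#_\theta$, with $\theta$ conditioned on $\|\theta\|\le R$. Equation (9) shows that $M^\#$ is negligibly far from the law of $Y$ in total variation, and hence in loss. Mapping $X$ to $Y$ cannot increase size, by Cauchy–Schwarz on each preimage. Conditioning on $\|\theta\|\le R$ costs a factor of at most two, and Eq. (9) costs at most four. So $M^\#$ has size at most $8k$.

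In the coordinates $u=\Lambda(y-L\theta)$, each $P_\theta^\#$ has the form in Lemma 6, with

$$
h_i=h\Lambda_{ii}\le1/d,\qquad S=(\Lambda L)^{-\mathsf T}\Sigma^{-1}(\Lambda L)^{-1}.
$$

Equation (8) gives $S\succeq I$ and $\det S\le2k^2$. Therefore $M^\#\in\mathcal M(8k,O(k^{5/2}))$.

*Learning.* Apply Theorem 1 to the law of $Y$ with accuracy $\epsilon/8$. The resulting loss is at most $\epsilon/4$. Undo the permutation and spread each probability over its cell to obtain $\hat P$. Both operations preserve the loss, so

$$
\|\sqrt{\hat P}-\psi\|\le\sqrt\epsilon/2+\|\sqrt{Q_h}-\psi\|\le\sqrt\epsilon .
$$

Allocating failure probability $\delta/2$ to the estimation of $J$ and $\delta/2$ to Theorem 1 completes the proof. ∎

## SM D. Entanglement of a mixture

The following example shows why Theorem 1 does not follow from matrix product state tomography of the target.

**Proposition 1.** *There are mixtures $M_k$ of $k$ product distributions on $2k$ bits with the following property. For every $c$ there is an $\epsilon>0$ such that, for all large $k$, every vector within $\epsilon$ of $\sqrt{M_k}$ has Schmidt rank greater than $k^c$ across the middle cut.*

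*Proof.* Let $p=k^{-1/2}$, and let $\mu$ be the law of $k$ independent bits of mean $p$. Put $M_k(x,y)=\mu(x)\mu(y)\sum_jx_jy_j$. This is the uniform mixture over $j$ of $\mu\otimes\mu$ conditioned on $x_j=y_j=1$.

Fix $t\ge1$. For $|S|=t$, the vectors

$$
e_S(x)=\sqrt{\mu(x)}\prod_{i\in S}\frac{x_i-p}{\sqrt{p(1-p)}}
$$

are orthonormal. Let $f(n)=\sqrt n$, and let $\Delta$ be the forward difference. If $|S\cap S'|=t-j$, averaging over the coordinates in $S\cup S'$ gives

$$
\langle e_S\otimes e_{S'},\sqrt{M_k}\rangle=(p(1-p))^t\,p^{2j}\;\mathbb E\,\Delta^{t+j}f\big(\mathrm{Bin}(k-t-j,1/k)\big).
$$

There are $O(k^{t+j})$ such pairs, so the off-diagonal entries have total squared weight $O(1/k)$. The diagonal entries are equal, and their total squared weight tends to $c_t^2/t!$, where $c_t=\mathbb E\,\Delta^tf(\mathrm{Poisson}(1))$. Any matrix of rank at most $\frac12\binom kt$ therefore has squared distance at least $c_t^2/(2\,t!)-o(1)$ from $\sqrt{M_k}$.

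Up to nonzero factors, the $c_t$ are the coefficients of $f$ in the Charlier polynomials, which form a complete orthogonal basis for the Poisson measure. Infinitely many are nonzero, since $f$ is not a polynomial. Choose such a $t>c$. ∎

A matrix of trace norm $\chi$ is within $\chi/\sqrt\ell$ of a matrix of rank $\ell$ in Frobenius norm. The proposition therefore also excludes approximation by superpositions of matrix product states whose bond dimension and total coefficient weight are polynomial in $k$ and $1/\epsilon$.
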